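\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Approximating the Smoothed CVaR-based Pickands Estimators
through the Mean Excess}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform strong approximation, and hence of the
asymptotic normality, of the smoothed conditional value-at-risk (CVaR) based
Pickands estimators of Li and Polak. A spacing of CVaR order statistics is a
positively weighted integral of the empirical mean excess. One expansion of the
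mean excess therefore handles all spacings at once. The theorem as originally
printed has a misprinted exponent and an auxiliary statistic with the wrong law,
as we show by a counterexample. We prove the corrected theorem with the original
bias, Gaussian term and almost sure uniformity, over a wider range of the spacing
parameter. We also find the true approximation for the statistic as printed.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Extreme value index; Pickands
estimator; Mean excess; Strong approximation; Second-order regular variation}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a distribution function
(d.f.) $F$, arranged as $X_1^{(n)}\ge\dots\ge X_n^{(n)}$. We write
$F\in\mathscr D(G_\gamma)$ when the maximum, after an affine normalization,
converges in law to
\[
 G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0.
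\]
Here and below, formulas are extended to a zero parameter by continuity. The
number $\gamma$ is the \textit{extreme value index}.

\citet{pickands} estimated $\gamma$ from the ratio of two spacings of order
statistics. \citet{drees95} mixed such estimators, \citet{yun} varied the ranks,
and \citet{segers} integrated log-spacings against a signed measure.
\citet{chen} replaced the order statistics in Yun's estimator by the conditional
value-at-risk (CVaR) order statistics
\[
 Y_k^{(n)}=\frac1k\sum_{i=1}^kX_i^{(n)},\qquad k=1,\dots,n,
\]
and \citet{lpa} studied the limit law of the resulting estimator. \citet{lpb}
then made this replacement throughout the class of Segers. Their main result,
Theorem 3.2, is an almost sure Gaussian approximation that is uniform in the
signed measure and in a spacing parameter $c$, which may tend to one. Asymptotic
normality is its corollary.

Their argument, the only one we know of, follows \citet{segers}. It splits a
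log-spacing into four terms. Two are covered by propositions of Segers, the third
needs a further lemma, and the fourth is split into four remainders, which
require more estimates from Segers.

We start instead from the identity
\begin{equation}\label{eq:idea}
 Y_k^{(n)}-Y_l^{(n)}=\sum_{i=k}^{l-1}\frac{Y_i^{(n)}-X_{i+1}^{(n)}}{i+1},
 \qquad k<l.
\end{equation}
The numerator is the empirical mean excess over $X_{i+1}^{(n)}$. It does not
involve $c$, and the weights are positive. A bound on its relative error thus
passes to every spacing, however narrow, and only the rounding of the ranks
restricts $c$. The resulting proof consists of an elementary lemma on regular
variation, one expansion of the mean excess, and an averaging step. It uses no
result of Segers or of Li and Polak.

Several ingredients are known. Identity \eqref{eq:idea} is the sample form of the
formula for the derivative of CVaR with respect to its level \citep{ru}, and
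\citet{bvt} used excess functions to estimate $\gamma$. Coupling exponential sums
with a Wiener process, and reducing the theorem to a weighted bound on the
integrand, are ideas we retain from \citet{segers}. Our lemma is a weak form of
an inequality of \citet{drees98}, and we include its proof.

The printed theorem has to be corrected before it can be proved. Its auxiliary
statistic evaluates the population CVaR at a random level, whereas the estimator
averages random quantiles, and the two have different asymptotic variances. We
use a statistic with exactly the law of the estimator. The normal limit announced
by Li and Polak for the estimator itself is then confirmed.

Section \ref{sec:est} defines the estimators and Section \ref{sec:large} states
their large sample properties. Section \ref{sec:orig} examines the printed
formulation, and Section \ref{sec:concl} concludes. The proof of the main theorem
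is Lemma \ref{lem:rv} together with Appendix \ref{app:main}.

\section{The Smoothed Pickands Estimators}\label{sec:est}

Let $\Lambda$ be the set of finite signed Borel measures $\lambda$ on $(0,1]$ with
\begin{equation}\label{eq:Lambda}
 \lambda(0,1]=0,\qquad \int\log(1/t)\,|\lambda|(dt)<\infty,\qquad
 \int\log(1/t)\,\lambda(dt)=1.
\end{equation}
For $1\le m\le n-1$, $0<c<1$ and $0<t\le1$, put $j=\lceil tm\rceil$.
\citet{lpb} take the spacing between the indices $\lfloor cj\rfloor$ and $j$. The
first of these can be zero. One may count from zero, as in their Section 3.3, or
count from one and alter only the undefined spacings. The corresponding ranks are
\begin{equation}\label{eq:ranks}
 (k,l)=(\lfloor cj\rfloor+1,\ j+1)\qquad\text{or}\qquad
 (k,l)=(\lfloor cj\rfloor\vee1,\ j\vee2).
\end{equation}
We allow either convention. Both satisfy
\begin{equation}\label{eq:round}
 1\le k<l\le m+1,\qquad |k-ctm|\le2,\qquad 0\le l-tm\le2.
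\end{equation}

\begin{definition}
For $\lambda\in\Lambda$, and with $\log0:=0$, the CVaR-based smoothed estimator is
\[
 \widehat\gamma_{n,m}(c,\lambda)=\int\log\bigl(Y_k^{(n)}-Y_l^{(n)}\bigr)\,\lambda(dt).
\]
\end{definition}

\section{Large Sample Properties}\label{sec:large}

\subsection{Weak Consistency}

Throughout, $m=m_n$ is an intermediate sequence: $m\to\infty$ and $m/n\to0$. The
following is Theorem 3.1 of \citet{lpb}. The main theorem does not depend on it.
We reprove it because the original proof uses the auxiliary statistic discussed
in Section \ref{sec:orig}.

\begin{theorem}\label{thm:cons}
If $F\in\mathscr D(G_\gamma)$ and $\gamma<1$, then
$\widehat\gamma_{n,m}(c,\lambda)\to\gamma$ in probability for each $0<c<1$ and
$\lambda\in\Lambda$.
\end{theorem}

\subsection{The Regular Variation Conditions}

Let $U(y)=F^{-1}(1-1/y)$ for $y>1$, and $U(y)=0$ otherwise. For $t>0$ put
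\[
 h_\gamma(t)=\frac{t^{-\gamma}-1}{\gamma},\qquad
 \tilde h_\gamma(t)=\frac{h_\gamma(t)}{1-\gamma},\qquad
 H_{\gamma,\rho}(t)=\int_t^1s^{-\gamma-1}h_\rho(s)\,ds.
\]
Write $RV_\alpha$ for the positive measurable functions that vary regularly at
infinity with index $\alpha$. If $F\in\mathscr D(G_\gamma)$, there is
$a\in RV_\gamma$ with
\begin{equation}\label{eq:first}
 \lim_{y\to\infty}\frac{U(y/t)-U(y)}{a(y)}=h_\gamma(t),\qquad t>0
\end{equation}
\citep[Theorems 1.1.6 and B.2.1]{dhf}. The second-order assumptions are those of
\citet{lpb}.

\begin{condition}\label{c1}
On some half-line $U$ is absolutely continuous, with density $U'$ and
$a(y):=yU'(y)>0$. For some $\gamma,d\in\mathbb R$, $\rho\le0$ and $A\in RV_\rho$
tending to zero,
\[
 \lim_{y\to\infty}\frac{\log a(y/t)-\log a(y)+\gamma\log t}{A(y)}=d\,h_\rho(t),
 \qquad t>0.
\]
\end{condition}

\begin{condition}\label{c2}
The sequence $\sqrt m\,A(n/m)$ is bounded, and $d\sqrt m\,A(n/m)\to r$.
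\end{condition}

\subsection{Asymptotic Normality}

Let $S_i=\xi_1+\dots+\xi_i$, where the $\xi_i$ are independent standard
exponential variables. With $N=S_{n+1}$ or $N=n$, define
\begin{equation}\label{eq:tilde}
 \tilde Y_k=\frac1k\sum_{i=1}^kU(N/S_i),\qquad
 \tilde\gamma_{n,m}(c,\lambda)=\int\log(\tilde Y_k-\tilde Y_l)\,\lambda(dt).
\end{equation}
The vector $(S_i/S_{n+1})_{i\le n}$ has the law of an ordered uniform sample
\citep[Corollary 1.6.9]{reiss}. So for $N=S_{n+1}$, the statistics
$\tilde\gamma_{n,m}$ and $\widehat\gamma_{n,m}$ have the same law, jointly in
$(c,\lambda)$. For a function $f$ integrable on $(0,t]$, write
\[
 \bar f(t)=\int_0^1f(ut)\,du,\qquad \Delta_cf(t)=\bar f(ct)-\bar f(t).
\]

\begin{theorem}\label{thm:main}
Suppose that Conditions \ref{c1} and \ref{c2} hold and $\gamma<1/2$. Let
$0<\epsilon<1/2$, $\Lambda'\subset\Lambda$ and $0<c_0\le c_n<1$ satisfy
\begin{equation}\label{eq:hyp}
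 \sup_{\lambda\in\Lambda'}\int t^{-1/2-\epsilon}|\lambda|(dt)<\infty,\qquad
 m^{2\epsilon/(1+2\epsilon)}(1-c_n)\to\infty.
\end{equation}
Then $(S_i)$ and a standard Wiener process $W$ can be defined on one probability
space so that, with probability one,
\begin{equation}\label{eq:main}
 \sup_{c_0\le c\le c_n,\ \lambda\in\Lambda'}
 \Bigl|\sqrt m\{\tilde\gamma_{n,m}(c,\lambda)-\gamma\}
 -Z_n(c,\gamma,\lambda)-rB(c,\gamma,\rho,\lambda)\Bigr|\to0.
\end{equation}
Here $W_n(t)=-m^{-1/2}W(mt)$ and
\[
 Z_n(c,\gamma,\lambda)=\int\frac{t^\gamma\Delta_c\{t^{-\gamma-1}W_n(t)\}}
 {\tilde h_\gamma(c)}\,\lambda(dt),\qquad
 B(c,\gamma,\rho,\lambda)=\int\frac{t^\gamma\Delta_cH_{\gamma,\rho}(t)}
 {\tilde h_\gamma(c)}\,\lambda(dt).
\]
\end{theorem}

The condition on $c_n$ in \eqref{eq:hyp} is weaker than that of \citet{lpb},
which is
\begin{equation}\label{eq:old}
 m^\eta(1-c_n)\to\infty\quad\text{for some }0<\eta<\epsilon/(2+4\epsilon).
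\end{equation}

Each $W_n$ is a standard Wiener process. The integrand of $Z_n$ is therefore a
centered Gaussian process whose covariance $\sigma_{c,\gamma}(s,t)$ does not
depend on $n$. By scaling, its standard deviation is a multiple of $t^{-1/2}$,
finite because $\gamma<1/2$. Hence $Z_n$ is centered normal with variance
\[
 v(c,\gamma,\lambda)=\iint\sigma_{c,\gamma}(s,t)\,\lambda(ds)\lambda(dt).
\]
Taking $N=S_{n+1}$, $c_n=c_0=c$ and $\Lambda'=\{\lambda\}$, and decreasing
$\epsilon$ if necessary, we obtain Corollary 3.1 of \citet{lpb}.

\begin{corollary}\label{cor}
Suppose that Conditions \ref{c1} and \ref{c2} hold and $\gamma<1/2$. For $0<c<1$
and $\lambda\in\Lambda$ with $\int t^{-1/2-\epsilon}|\lambda|(dt)<\infty$ for
some $\epsilon>0$,
\[
 \sqrt m\{\widehat\gamma_{n,m}(c,\lambda)-\gamma\}\Rightarrow
 \mathcal N\bigl(rB(c,\gamma,\rho,\lambda),\,v(c,\gamma,\lambda)\bigr).
\]
\end{corollary}

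\section{The Original Formulation}\label{sec:orig}

Theorem \ref{thm:main} makes two corrections to the printed statement, and both
are needed.

First, the condition on $\Lambda'$ is printed with $t^{1/2-\epsilon}$. This is a
misprint, since the proof and the corollary in \citet{lpb} correspond to
$t^{-1/2-\epsilon}$. The printed condition would admit the family
$(\delta_t-\delta_1)/\log(1/t)$, $0<t\le1/2$, where $\delta_t$ is the unit mass
at $t$. For fixed $n$ and $t\downarrow0$, the statistic and $B$ stay bounded
along this family while the variance of $Z_n$ diverges. The supremum in
\eqref{eq:main} would be infinite.

Second, in place of \eqref{eq:tilde} the printed statement has
\[
 \tilde\gamma^G_{n,m}(c,\lambda)=\int\log\{V(S_k/n)-V(S_l/n)\}\,\lambda(dt),
 \qquad V(x)=\frac1x\int_0^xU(1/s)\,ds,
\]
with the first pair of ranks in \eqref{eq:ranks}.

\begin{prop}\label{prop:false}
With $\tilde\gamma^G_{n,m}$ in place of $\tilde\gamma_{n,m}$, conclusion
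\eqref{eq:main} is false under every coupling, already for the uniform
distribution, $c=1/2$ and $\lambda=(\delta_{1/2}-\delta_1)/\log2$.
\end{prop}

\begin{proof}
Here $\gamma=-1$, $a(y)=1/y$ and $V(x)=1-x/2$. Both conditions hold with $d=r=0$,
$A(y)=1/y$ and $m=4\lfloor\sqrt n\rfloor$ for large $n$. Eventually
\[
 \tilde\gamma^G_{n,m}=\frac1{\log2}\,
 \log\frac{S_{m/2+1}-S_{m/4+1}}{S_{m+1}-S_{m/2+1}}.
\]
The two differences are independent sums of $m/4$ and $m/2$ exponential
variables. Thus $\sqrt m(\tilde\gamma^G_{n,m}+1)\Rightarrow\mathcal N(0,6/\log^22)$.
On the other hand,
\[
 Z_n=\frac4{\log2}\bigl\{2\bar W_n(\tfrac14)-3\bar W_n(\tfrac12)+\bar W_n(1)\bigr\}
 =\frac4{\log2}\int_0^1p\,dW_n,
\]
where $p$ interpolates linearly the values $0,-\frac34,\frac12,0$ at
$0,\frac14,\frac12,1$. As $\int_0^1p^2=1/8$, the law of $Z_n$ is
$\mathcal N(0,2/\log^22)$. The difference cannot tend to zero in probability.
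\end{proof}

In view of Corollary \ref{cor}, the example also refutes formula (3.13) of
\citet{lpb}, which asserts that the CVaR order statistics are close in total
variation to the $V(S_i/n)$. One could repair the theorem in a second way, by
keeping the printed statistic and changing the Gaussian term. Our method proves
that version too. The Gaussian term is then the one that belongs to the estimator
of \citet{segers}.

\begin{prop}\label{prop:literal}
Under the assumptions of Theorem \ref{thm:main} and \eqref{eq:old}, conclusion
\eqref{eq:main} holds for $\tilde\gamma^G_{n,m}$ when $Z_n$ is replaced by
\[
 \int\frac{c^{-\gamma-1}W_n(ct)-W_n(t)}{t\,h_\gamma(c)}\,\lambda(dt).
\]
\end{prop}

\section{Conclusion}\label{sec:concl}

The strong approximation of the CVaR-based smoothed estimators follows from a
single expansion of the empirical mean excess. Uniformity in $c$ comes from
averaging that expansion with positive weights. The auxiliary statistic of
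\citet{lpb} has to be replaced, but the asymptotic bias and variance on which
they base the choice of $\lambda$ are correct.

\appendix

\section{Proof of Theorem \ref{thm:cons}}

The letter $C$ denotes a positive constant that may change between occurrences,
and $f\asymp g$ means $1/C\le f/g\le C$. We use two classical facts about
$g\in RV_\alpha$ \citep[Theorems 1.5.2 and 1.5.6, and Section 3.1]{bgt}.
\begin{itemize}
\item \textit{Uniform convergence.} As $y\to\infty$, $g(y/t)/g(y)\to t^{-\alpha}$
locally uniformly in $t>0$. If $f$ is measurable, $d\in\mathbb R$ and
\begin{equation}\label{eq:E}
 E(t;y):=\frac{f(y/t)-f(y)}{g(y)}-d\,h_\alpha(t)\to0\quad\text{for every }t>0,
\end{equation}
then this convergence is also locally uniform.
\item \textit{Potter's bound.} For each $\zeta>0$ we have
$g(vy)/g(y)\le2\max(v^{\alpha+\zeta},v^{\alpha-\zeta})$ whenever $y$ and $vy$ are
large enough.
\end{itemize}

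\begin{lemma}\label{lem:rv}
Under \eqref{eq:E}, $\sup_{0<t\le K}t^\beta|E(t;y)|\to0$ for all $K<\infty$ and
$\beta>\alpha\vee0$.
\end{lemma}

\begin{proof}
Uniform convergence gives $|f(vy)-f(y)|\le Cg(y)$ for $1\le v\le2$ and large $y$.
Take $\alpha\vee0<\beta'<\beta$. For $t\le1$, Potter's bound yields
\[
 |f(y/t)-f(y)|\le C\sum_{i\ge0:\ 2^i\le1/t}g(2^iy)\le Ct^{-\beta'}g(y).
\]
Also $h_\alpha(t)\le Ct^{-\beta'}$. So $t^\beta|E(t;y)|\le Ct^{\beta-\beta'}$ is
uniformly small near $t=0$, and uniform convergence covers the remaining $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Take $N=S_{n+1}$ and fix a path with $0<S_1<S_2<\cdots$ and $S_i/i\to1$. With $a$
from \eqref{eq:first}, put
\[
 J_n(t)=\frac{\tilde Y_k-\tilde Y_l}{a(N/l)}
 =\int_0^1\frac{U(N/S_{\lceil ku\rceil})-U(N/S_{\lceil lu\rceil})}{a(N/l)}\,du.
\]
Both $S_{\lceil ku\rceil}/l$ and $S_{\lceil lu\rceil}/l$ lie in $[u/C,C]$. Apply
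Lemma \ref{lem:rv} to $U$, with $y=N/l$ and $\gamma\vee0<\beta<1$. Uniformly in $t$,
\[
 J_n(t)=\int_0^1\{h_\gamma(S_{\lceil ku\rceil}/l)
 -h_\gamma(S_{\lceil lu\rceil}/l)\}\,du+o(1).
\]
This integral depends only on $j$ and is positive. By dominated convergence it
tends to $\tilde h_\gamma(c)$ as $j\to\infty$. Hence $\log J_n(t)$ is uniformly
bounded for large $n$, and tends to $\log\tilde h_\gamma(c)$ for each $t$.
Further, $\log\{a(N/l)/a(N/m)\}$ tends to $\gamma\log(1/t)$, and by Potter's
bound its modulus is at most $C\{1+\log(1/t)\}$. Now \eqref{eq:Lambda} and
dominated convergence give
\[
 \tilde\gamma_{n,m}(c,\lambda)=\int\Bigl\{\log J_n(t)
 +\log\frac{a(N/l)}{a(N/m)}\Bigr\}\lambda(dt)\to\gamma.
\]
The left side has the law of $\widehat\gamma_{n,m}(c,\lambda)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By the theorem of \citet{kmt}, we can choose $(S_i)$ and $W$ so that
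$S_i-i-W(i)=O(\log i)$ almost surely. By the Borel--Cantelli lemma, the
oscillation of $W$ on $[i-2,i+2]$ is also $O(\log i)$. Fix
$0<\tau<\min(\epsilon,1/2-\gamma)$. Together with the laws of the iterated
logarithm at zero and infinity, these facts give, almost surely,
\begin{equation}\label{eq:path}
\begin{aligned}
 S_i&=x+W(x)+O(x^{1/5}) &&(x\ge1,\ |i-x|\le2),\\
 |W(x)|&\le C(x^{3/5}+x^{1/2-\tau}) &&(x>0).
\end{aligned}
\end{equation}
Fix such a path, with $0<S_1<S_2<\cdots$. The rest of the proof is deterministic.
We take $n$ large, so that in particular $S_{2m}\le3m$. Constants may depend on
the path but not on $n$, $x$ or $c$. Likewise, $o(x^\beta)$ refers to
$x\to\infty$ and is uniform in $n$ and $c$.

Define a normalized mean excess operator and a measure by
\[
 Df(x)=(1-\gamma)x^\gamma\{\bar f(x)-f(x)\},\qquad
 \nu(dx)=\frac{x^{-\gamma-1}}{1-\gamma}\,dx.
\]
Since $\bar f'=(f-\bar f)/x$ almost everywhere, we have the continuous form of
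\eqref{eq:idea}:
\begin{equation}\label{eq:identity}
 \bar f(x)-\bar f(y)=\int_x^yDf\,d\nu,\qquad 0<x<y.
\end{equation}
The quantile function, its empirical version, the noise and the bias are
\begin{align*}
 q_n(x)&=\frac{U(N/x)}{m^\gamma a(N/m)}, & Q_n(x)&=q_n(S_{\lceil x\rceil}),\\
 w(x)&=-x^{-\gamma-1}W(x), & b_n(x)&=r\,m^{-\gamma-1/2}H_{\gamma,\rho}(x/m).
\end{align*}

\begin{prop}\label{prop:excess}
For $0<x\le2m$,
\[
 DQ_n(x)=1+D(w+b_n)(x)+o(x^{-1/2}),\qquad
 |D(w+b_n)(x)|\le C(x^{-2/5}+x^{-1/2-\tau}).
\]
Moreover, $DQ_n\asymp1$ on $(1,2m]$.
\end{prop}

\begin{proof}
Put $\ell(y)=y^{-\gamma}a(y)$ and $L_n(x)=\ell(N/x)/\ell(N/m)$. Then
\[
 q_n'(x)=-x^{-\gamma-1}L_n(x),\qquad
 b_n'(x)=-x^{-\gamma-1}\,r\,m^{-1/2}h_\rho(x/m).
\]
Since $A\to0$, exponentiating Condition \ref{c1} gives \eqref{eq:E} with $f=\ell$
and $g=\ell A\in RV_\rho$. Apply Lemma \ref{lem:rv} with $\beta=1/2$ and $y=N/m$.
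Using Condition \ref{c2}, $A(N/m)\sim A(n/m)$ and $|h_\rho(t)|\le C+|\log t|$ on
$(0,3]$, we obtain $\kappa_n\to0$ with
\begin{equation}\label{eq:L}
 |L_n(x)-1-r\,m^{-1/2}h_\rho(x/m)|\le\kappa_nx^{-1/2},\qquad 0<x\le3m.
\end{equation}
In particular $|L_n(x)-1|\le Cx^{-1/2}$, and $L_n\to1$ locally uniformly on
$(0,\infty)$.

If $f'(x)=-x^{-\gamma-1}L(x)$, Fubini's theorem gives
$Df(x)=(1-\gamma)\int_0^1u^{-\gamma}L(ux)\,du$, provided this integral converges
absolutely. As $\int_0^1u^{-\gamma-1/2}du<\infty$, \eqref{eq:L} yields
\begin{equation}\label{eq:Dq}
 Dq_n(x)=1+Db_n(x)+O(\kappa_nx^{-1/2}),\qquad Db_n(x)=O(x^{-1/2}),
 \qquad 0<x\le3m.
\end{equation}
The term $O(\kappa_nx^{-1/2})$ is $o(x^{-1/2})$, because $x\le3m$ forces $n>x/3$.
Since $\gamma+1/2+\tau<1$, integrating the bound on $W$ in \eqref{eq:path} gives
$|Dw(x)|\le C(x^{-2/5}+x^{-1/2-\tau})$. This proves the bound on $D(w+b_n)$.

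For the expansion it remains to show $DR_n(x)=o(x^{-1/2})$, where
\[
 R_n(x):=Q_n(x)-q_n(x)-w(x)
 =x^{-\gamma-1}W(x)-\int_x^{S_{\lceil x\rceil}}s^{-\gamma-1}L_n(s)\,ds.
\]
For large $x$, the range of integration has signed length
$W(x)+O(x^{1/5})=O(x^{3/5})$, and the integrand is
$x^{-\gamma-1}\{1+O(x^{-2/5})\}$. Hence $R_n(x)=O(x^{-\gamma-4/5})$. On a bounded
interval $(0,x_0]$, the same formula gives
$|R_n(x)|\le C(1+x^{-\gamma-1/2-\tau})$, which is integrable. So for large $x$,
\[
 |DR_n(x)|\le Cx^{\gamma-1}\Bigl(1+\int_1^xs^{-\gamma-4/5}ds\Bigr)+Cx^{-4/5}
 =o(x^{-1/2}),
\]
because $\gamma<1/2$.

The expansion shows that $DQ_n(x)\asymp1$ for $x$ beyond some $x_0$. For
$1<x\le x_0$ the same follows from $L_n\to1$ and
\[
 DQ_n(x)=(1-\gamma)x^{\gamma-1}\sum_{1\le i<\lceil x\rceil}
 \int_{S_i}^{S_{\lceil x\rceil}}s^{-\gamma-1}L_n(s)\,ds,
\]
since the sum is nonempty and involves only finitely many of the $S_i$.
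\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $0<t\le1$, $c_0\le c<1$ and $x=tm$. Note that
$\nu[cx,x]=x^{-\gamma}\tilde h_\gamma(c)$. By \eqref{eq:identity},
\begin{align*}
 z&:=\frac1{\nu[cx,x]}\int_k^lDQ_n\,d\nu
 =\frac{t^\gamma(\tilde Y_k-\tilde Y_l)}{a(N/m)\,\tilde h_\gamma(c)},\\
 g&:=\frac1{\nu[cx,x]}\int_{cx}^xD(w+b_n)\,d\nu
 =\frac{t^\gamma\Delta_c\{t^{-\gamma-1}W_n(t)+rH_{\gamma,\rho}(t)\}}
 {\sqrt m\,\tilde h_\gamma(c)}.
\end{align*}
By \eqref{eq:Lambda}, the difference in \eqref{eq:main} equals
$\sqrt m\int(\log z-g)\,\lambda(dt)$. Since
$\sqrt m\,t^{1/2+\epsilon}=m^{-\epsilon}x^{1/2+\epsilon}$, the assumption on
$\Lambda'$ reduces the theorem to
\begin{equation}\label{eq:goal}
 \sup_{0<x\le m,\ c_0\le c\le c_n}x^{1/2+\epsilon}\,|\log z-g|=o(m^\epsilon),
 \qquad n\to\infty.
\end{equation}

Let $\theta=1/\{(1-c)x\}$ be the reciprocal of the length of $[cx,x]$. Then
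$1/x\le\theta$ and $\nu[cx,x]\asymp x^{-\gamma-1}/\theta$. As $g$ is an average
over $[cx,x]$, Proposition \ref{prop:excess} gives
\begin{equation}\label{eq:g}
 |g|\le C(x^{-2/5}+x^{-1/2-\tau}).
\end{equation}

\textit{Long intervals.} If $\theta$ is small, then $x$ is large. By
\eqref{eq:round} and $DQ_n\asymp1$, moving the limits $k,l$ to $cx,x$ changes $z$
by $O(\theta)$. Averaging the expansion in Proposition \ref{prop:excess}
therefore gives
\[
 z=1+g+O(\theta)+o(x^{-1/2}).
\]
Fix $\theta_0>0$ so small that this holds, with $|z-1|\le1/2$, for
$\theta\le\theta_0$. For such $\theta$ we have
$|\log z-(z-1)|\le(z-1)^2=O(\theta^2+x^{-4/5})$, and so
\[
 \log z-g=O(\theta)+o(x^{-1/2}).
\]

\textit{Short intervals.} If $\theta>\theta_0$, then $1\le l-k\le4+1/\theta_0$.
Since $k\ge1$ and $DQ_n\asymp1$, we get $z\asymp\theta\,(l/x)^{-\gamma-1}$, where
$1\le l/x\le1+2\theta$. With \eqref{eq:g},
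\[
 |\log z|+|g|\le C\bigl(1+|\log\theta|+\theta^{2/5}+\theta^{1/2+\tau}\bigr)
 \le C\theta^{1/2+\epsilon}.
\]

In both cases $|\log z-g|\le C\theta^{1/2+\epsilon}+x^{-1/2}\varphi(x)$, for a
fixed bounded function $\varphi$ that tends to zero at infinity. The supremum in
\eqref{eq:goal} is thus at most
\[
 C(1-c_n)^{-1/2-\epsilon}+\sup_{0<x\le m}x^\epsilon\varphi(x).
\]
The first term is $o(m^\epsilon)$ by \eqref{eq:hyp}. So is the second, as one
sees by splitting at $x=\sqrt m$.
\end{proof}

\section{Proof of Proposition \ref{prop:literal}}

Keep the path and notation of Appendix \ref{app:main}, with $N=n$. We have
$V(s/n)=m^\gamma a(n/m)\bar q_n(s)$. By \eqref{eq:identity}, it suffices to prove
\eqref{eq:goal} for
\[
 z=\frac1{\nu[cx,x]}\int_{S_k}^{S_l}Dq_n\,d\nu,\qquad
 g=\frac1{\nu[cx,x]}\int_{cx}^xDb_n\,d\nu
 +\frac{W(x)-c^{-\gamma-1}W(cx)}{x\,h_\gamma(c)}.
\]
Here $h_\gamma(c)\asymp1-c\ge m^{-\eta}$, so
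$|g|\le Cm^\eta(x^{-2/5}+x^{-1/2-\tau})$. This time put $\theta=m^\eta x^{-2/5}$.

Suppose $\theta\le\theta_0$ with $\theta_0$ small, so that $x$ is large. By
\eqref{eq:path} and \eqref{eq:Dq},
\[
 \int_x^{S_l}Dq_n\,d\nu=\frac{x^{-\gamma-1}}{1-\gamma}\{W(x)+O(x^{1/5})\},
\]
and the same holds with $(cx,S_k)$ in place of $(x,S_l)$. Thus
$z=1+g+O(m^\eta x^{-4/5})+o(x^{-1/2})$ with $g=O(\theta)$, and so
$\log z-g=O(\theta^2)+o(x^{-1/2})$. The last term is treated as before. Since
$2\eta<\min(\epsilon,1/4)$, we also have
$x^{1/2+\epsilon}\theta^2=m^{2\eta}x^{\epsilon-3/10}=o(m^\epsilon)$, uniformly in
$1\le x\le m$.

Suppose $\theta>\theta_0$, so that $x\le Cm^{5\eta/2}$. On $[S_1,3m]$ the Fubini
formula gives $Db_n=O(m^{-1/2}\log m)$, so $Dq_n\to1$ uniformly there by
\eqref{eq:Dq}. Outside a further null set, the Borel--Cantelli lemma gives
$S_l-S_k\ge\xi_l\ge l^{-2}/C$. Hence $|\log z|\le C(\log m+|\log x|)$. Together
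with the bound on $g$, this yields
\[
 x^{1/2+\epsilon}(|\log z|+|g|)\le Cm^{(5\eta/2)(1/2+\epsilon)}\log m
 =o(m^\epsilon),
\]
because $(5\eta/2)(1/2+\epsilon)<5\epsilon/8$. \qed

\end{document}
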